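# BEYOND f-DIVERGENCES: A CLASSIFICATION OF SIGN-ALIGNED LOSSES IN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distillation loss is *sign-aligned* if its gradient on every student logit has the sign of that token's student-teacher probability gap. Forward KL was recently shown to be the only smooth f-divergence with this property. We remove the restriction to f-divergences. For a single teacher on $V\ge5$ tokens and an arbitrary smooth loss, we show that sign alignment forces the Taylor expansion at the teacher, through order $V$, to be a classical seminvariant of explicit log-ratio moments. Every such expansion with a positive quadratic term occurs. In particular, every smooth sign-aligned loss agrees with a function of forward KL through fifth order. The orders $5$ and $V$ are both optimal. We also give a global criterion for nonlinear combinations of finitely many f-divergences, whose one-divergence case contains the earlier theorem. It yields new sign-aligned losses, such as the product of reverse KL and a $\chi^2$ divergence. Finally, forward KL is, up to scale, the only analytic sign-aligned divergence that is additive over independent positions.

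## 1 INTRODUCTION

On-policy distillation (OPD) trains a student language model on its own generations by comparing its next-token distributions with a teacher's (Agarwal et al., 2024; Gu et al., 2024). The comparison usually uses forward KL (FKL), reverse KL (RKL), or a mixture of the two. These losses share a minimizer, but they send different gradients to the student's logits.

Several recent papers study those gradients. Strauss et al. (2026) show that the gradients of RKL and Jensen–Shannon can nearly vanish far from the teacher, whereas that of FKL cannot. Zucchet & Linderman (2026) point out that near the teacher, normalized f-divergences have the same gradient to first order. Closest to our work, Anonymous (2026) introduce sign alignment and prove that FKL is the only f-divergence with this property, up to scale. They also show that no convex mixture with FKL repairs RKL, and they propose an update that is not the gradient of any loss. Their uniqueness proof uses the special form of an f-divergence and varies the teacher. It leaves a broader question open: *which losses are sign-aligned when no functional form is assumed?*

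We find that FKL is not unique, even up to reparametrization and among divergences that obey data processing. Sign alignment is nevertheless very restrictive. We fix one teacher and assume no symmetry, separability or convexity. Through an order equal to the vocabulary size, the loss must still depend on the student only through teacher-weighted moments of the log-ratio, and only in combinations that we identify exactly. The first combination that is not a function of FKL appears at order six.

The proof reduces the problem to *quasi-invariants*, which here are polynomials whose normal derivative vanishes on each hyperplane of an arrangement. This notion comes from integrable systems (Chalykh & Veselov, 1990), and Feigin & Johnston (2012) study it for lines in the plane. The closest algebraic result we know is due to Sergeev & Veselov (2004). They show that deformed power sums generically generate certain quasi-invariants that are symmetric in two groups of variables; see also Etingof & Rains (2015). In our problem the weights are arbitrary and the symmetry has to be proved. We do not rely on these results. Our contributions are as follows:

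- We classify the expansions of all smooth sign-aligned losses with nonzero Hessian through order $V$ (Theorem 1). Uniqueness of FKL through fifth order follows, up to reparametrization (Corollary 1). Both orders are sharp (Propositions 2 and 3).
- We determine globally which irredundant functions of $n$ f-divergences put zero gradient on correctly matched tokens (Theorem 2). For functions with positive partial derivatives, this is equivalent to sign alignment. The case $n=1$ contains Theorem 1 of Anonymous (2026).
- We prove exact uniqueness of FKL among analytic additive losses of arbitrary form (Theorem 3).

## 2 PRELIMINARIES

### 2.1 ON-POLICY DISTILLATION

Token-level OPD sums a loss over the prefixes of a student-generated sequence. We study one prefix. The teacher $p$ and the student $q$ lie in the set $\Delta$ of strictly positive distributions on $\{1,\dots,V\}$. A *loss* for the teacher $p$ is any function $\mathcal L:\Delta\to\mathbb R$ of $q$. We write

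$$K=\sum_k p_k\log\frac{p_k}{q_k},\qquad R=\sum_k q_k\log\frac{q_k}{p_k},\qquad \chi^2=\sum_k\frac{(p_k-q_k)^2}{q_k},$$

so $K$ is FKL and $R$ is RKL. Token $k$ is *matched* if $q_k=p_k$.

### 2.2 THE SOFTMAX MANIFOLD AND ITS TANGENT SPACE

The student is parametrized by logits, $q_k=e^{z_k}/\sum_je^{z_j}$. Put

$$x_k=\frac{q_k}{p_k}-1,\qquad w_k=\log\frac{q_k}{p_k},\qquad \ell(x)=\sum_kp_kx_k .$$

The vector $x$ lies in the hyperplane $H=\{\ell=0\}$, and token $k$ is matched on $H_k=H\cap\{x_k=0\}$. All expansions are taken as $x\to0$ with $p$ fixed.

With $\partial_k=\partial/\partial x_k$, define

$$X=\sum_j\partial_j,\qquad E=\sum_jx_j\partial_j,\qquad T_k=p_k^{-1}\partial_k-X .$$

The fields $T_k$ and $E$ are tangent to $H$. Since $\partial x_j/\partial z_k=(1+x_j)(\delta_{jk}-q_k)$, we have

$$\frac{\partial\mathcal L}{\partial z_k}=p_k\,(T_k-E)\mathcal L\qquad\text{on }H_k. \tag{1}$$

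### 2.3 THE f-DIVERGENCE FAMILY

For a function $h$ on $\mathbb R$, let $\langle h\rangle=\sum_kp_kh(w_k)$. Note that $\langle e^w-1\rangle=0$.

Throughout, a generator $f$ is $C^1$ and strictly convex on $(0,\infty)$, with $f(1)=0$. The divergence $D_f=\sum_kq_kf(p_k/q_k)$ equals $\langle h\rangle$ for the *profile*

$$h(w)=e^w\big[f(u)-f'(1)(u-1)\big],\qquad u=e^{-w}.$$

We have $h(0)=0$ and $h(w)>0$ for $w\neq0$. Also $h'(w)=e^w[g(u)-g(1)]$, where the tangent intercept $g(u)=f(u)-uf'(u)$ is strictly decreasing. Hence

$$\operatorname{sign}h'(w)=\operatorname{sign}w. \tag{2}$$

The following formula is Lemma 1 of Anonymous (2026) in these coordinates. It is immediate from $\partial w_j/\partial z_k=\delta_{jk}-q_k$.

**Lemma 1 (Logit Gradient of a Profile).** *For every $C^1$ function $h$,*

$$\frac{\partial\langle h\rangle}{\partial z_k}=p_k\,h'(w_k)-q_k\,\langle h'\rangle .$$

## 3 METHODOLOGY

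We first construct a family of losses that leave matched tokens alone. We then show that, through order $V$, there are no others.

### 3.1 SIGN ALIGNMENT, NEUTRALITY, AND SEMINVARIANTS

**Definition 1 (Sign Alignment and Neutrality).** A differentiable loss is *sign-aligned* if $\operatorname{sign}(\partial\mathcal L/\partial z_k)=\operatorname{sign}(q_k-p_k)$ for all $q$ and $k$. It is *neutral* if $\partial\mathcal L/\partial z_k=0$ whenever token $k$ is matched.

Anonymous (2026) call sign alignment, required for all teachers, *strict local sign monotonicity*. It implies neutrality, and the idea of testing it at a matched token comes from their proof.

Consider the Taylor remainders of the exponential and their averages:

$$\varphi_n(w)=e^w-\sum_{i<n}\frac{w^i}{i!},\qquad \nu_n=\langle\varphi_n\rangle .$$

Then $\nu_1=0$ and $\nu_2=K$. In general,

$$\nu_n=m_n(x)+O(|x|^{n+1}),\qquad m_n(x):=\frac1{n!}\sum_kp_kx_k^n . \tag{3}$$

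**Definition 2 (Seminvariant).** Give the variable $t_n$ weight $n$. A polynomial $\Phi(t_2,t_3,\dots)$ is a *seminvariant* if $\Omega\Phi=0$, where

$$\Omega=\sum_{n\ge3}t_{n-1}\frac{\partial}{\partial t_n}.$$

Up to indexing and normalization, these are the classical seminvariants of binary forms (Hilbert, 1993). The operator $\Omega$ preserves ordinary degree and lowers weight by one, so each weight component of a seminvariant is again a seminvariant. We write $\Phi(\nu)$ and $\Phi(m)$ for the substitutions $t_n=\nu_n$ and $t_n=m_n$.

**Lemma 2 (Seminvariants Are Neutral).** *If $\Phi$ is a seminvariant, then $\Phi(\nu)$ is neutral for every teacher.*

*Proof.* For $n\ge2$ we have $\varphi_n'=\varphi_{n-1}$ and $\varphi_{n-1}(0)=0$. At a matched token, Lemma 1 gives $\partial\nu_n/\partial z_k=-q_k\nu_{n-1}$. As $\nu_1=0$, the chain rule gives $\partial\Phi(\nu)/\partial z_k=-q_k(\Omega\Phi)(\nu)=0$. □

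### 3.2 ARBITRARY LOSSES: THE CLASSIFICATION

Our main result is a converse to Lemma 2.

**Theorem 1 (Classification of Sign-Aligned Losses).** *Let $V\ge5$ and $2\le N\le V$, and fix any teacher $p\in\Delta$.*

*i) If $\mathcal L$ is $C^N$ and sign-aligned near $p$, or merely neutral there, then there is a unique seminvariant $\Phi$ of weight at most $N$ such that*

$$\mathcal L=\Phi(\nu_2,\dots,\nu_N)+o(|x|^N).$$

*ii) Conversely, let $\Phi$ be a seminvariant in which the monomial $t_2$ has a positive coefficient. Then $\Phi(\nu)$ coincides near $p$ with a $C^\infty$ loss that is sign-aligned on all of $\Delta$.*

The proof is in Appendix A.2. It rests on the following algebraic statement, proved in Appendix A.1.

**Proposition 1 (Quasi-Invariants Are Seminvariants).** *Let $V\ge5$ and $1\le d\le V$. Let $P$ be a homogeneous polynomial of degree $d$ on $H$ such that $T_kP=0$ on $H_k$ for every $k$. Then $P=\Phi(m)$ on $H$ for a seminvariant $\Phi$ of pure weight $d$.*

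There are very few seminvariants of low weight, and this gives a uniqueness theorem for FKL.

**Corollary 1 (Uniqueness of Forward KL Through Fifth Order).** *Let $V\ge5$. For every $C^5$ sign-aligned loss there are constants $a,b,c$ such that*

$$\mathcal L=c+aK+bK^2+o(|x|^5),\qquad \nabla_z\mathcal L=(a+2bK)(q-p)+o(|x|^4).$$

*If $V\ge6$ and $\mathcal L$ is $C^6$, there are further constants $b',\lambda$ such that*

$$\mathcal L=c+aK+bK^2+b'K^3+\lambda\,(2K\nu_4-\nu_3^2)+o(|x|^6).$$

*Proof.* Powers of $t_2$ are seminvariants. On the other monomials of weight at most six, $\Omega$ acts by

$$t_n\mapsto t_{n-1}\ \ (3\le n\le6),\qquad t_2t_3\mapsto t_2^2,\qquad t_2t_4\mapsto t_2t_3,\qquad t_3^2\mapsto2t_2t_3 .$$

The only linear relation among these images gives $2t_2t_4-t_3^2$, which has weight six. Both expansions now follow from Theorem 1. The gradient formula holds because a $C^5$ function that is $o(|x|^5)$ has gradient $o(|x|^4)$. □

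For comparison, $R=K+\nu_3+O(|x|^4)$, so RKL already departs from this form at third order.

### 3.3 COMBINING DIVERGENCES: A GLOBAL CRITERION

Theorem 1 concerns students near the teacher. For losses built from f-divergences, we can work on the whole simplex.

Take $n$ generators whose profiles $h=(h_1,\dots,h_n)$ are linearly independent. Let $D=\langle h\rangle$ be the vector of divergences, and let $\mathcal R=\{D(p,q):p\ne q\}$ be its range. Let $F$ be $C^1$ on an open set containing $\mathcal R$. Call $F$ *irredundant* if its gradients span $\mathbb R^n$ on every nonempty open subset of its domain. This says that $F$ is nowhere a function of fewer than $n$ linear combinations of its arguments. In this subsection, Definition 1 is imposed at all pairs $p\neq q$.

**Theorem 2 (Global Criterion for Combined Divergences).** *Let $V\ge n+2$ and let $F$ be irredundant. Then $\mathcal L=F(D)$ is neutral if and only if there are $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ such that*

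$$h'(w)=Ah(w)+b\,(e^w-1)\ \ \text{ for all } w\in\mathbb R,\qquad \nabla F(t)\cdot At=0\ \ \text{ for all } t\in\mathcal R. \tag{4}$$

*In that case*

$$\frac{\partial\mathcal L}{\partial z_k}=p_k\,\nabla F(D)\cdot h'(w_k). \tag{5}$$

*If $F$ has positive partial derivatives, then Eq. (4) is also equivalent to sign alignment.*

The proof is in Appendix A.3. For $n=1$, the second condition forces $A=0$, so $h=b(e^w-1-w)$ and $D=bK$. Taking $F(t)=t$ recovers Theorem 1 of Anonymous (2026). The bound $V\ge3$ is needed there too, since every $D_f$ is sign-aligned when $V=2$.

Eq. (4) also rules out natural candidates. For the pair $(K,R)$ it gives $A=\operatorname{diag}(0,1)$, so for $V\ge4$ no irredundant function of FKL and RKL is sign-aligned. Moreover, every profile satisfying Eq. (4) extends to an entire function. The Jensen–Shannon profile does not, because it has $h''-h'=e^w/(2+2e^w)$. It therefore cannot enter any neutral combination covered by the theorem.

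Positive examples come from the power divergences (Cressie & Read, 1984),

$$D_\alpha=\frac{\sum_kp_k^{1-\alpha}q_k^\alpha-1}{\alpha(\alpha-1)},\qquad D_0=K,\quad D_1=R,\quad D_{-1}=\tfrac12\chi^2 .$$

**Corollary 2 (Sign-Aligned Products).** *Let $V\ge3$ and $\theta_1,\dots,\theta_n>0$. The loss $\mathcal L=\prod_iD_{\alpha_i}^{\theta_i}$ is sign-aligned if and only if $\sum_i\theta_i\alpha_i=0$.*

*Proof.* The profile of $D_\alpha$ is $h_\alpha=[e^{\alpha w}-1-\alpha(e^w-1)]/[\alpha(\alpha-1)]$, with limits taken at $\alpha=0,1$. It satisfies $h_\alpha'=\alpha h_\alpha+e^w-1$. By Lemma 1,

$$\frac{\partial\log\mathcal L}{\partial z_k}=p_k\sum_i\frac{\theta_i\,h_{\alpha_i}'(w_k)}{D_{\alpha_i}}-q_k\sum_i\theta_i\alpha_i .$$

The first term has the sign of $q_k-p_k$ by Eq. (2), which proves sufficiency. For necessity, take $q\ne p$ with a matched token. □

So RKL, which cannot be repaired by adding FKL, can be repaired by multiplying it by $\chi^2$:

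$$\frac{\partial(R\,\chi^2)}{\partial z_k}=\chi^2\,q_k\log\frac{q_k}{p_k}+R\;\frac{q_k^2-p_k^2}{q_k}. \tag{6}$$

### 3.4 FORWARD KL: EXACT UNIQUENESS WITHOUT A FUNCTIONAL FORM

Now let $\mathcal L(p,q)$ be defined on all finite vocabularies. Call it *additive* if

$$\mathcal L(p\otimes p',q\otimes q')=\mathcal L(p,q)+\mathcal L(p',q').$$

In distillation, this says that the sequence-level and token-level losses agree when the positions are independent.

**Theorem 3 (Exact Uniqueness of Forward KL).** *Let $\mathcal L$ be additive, with $\mathcal L(p,p)=0$. Suppose that each $\mathcal L(p,\cdot)$ is real-analytic and neutral on $\Delta$. Then $\mathcal L=aK$ for a single constant $a$, and $\mathcal L$ is sign-aligned exactly when $a>0$.*

The proof is in Appendix A.4. Other axiomatic results use the full chain rule (Leinster, 2017), or combine additivity with data processing, which leaves all mixtures of Rényi divergences (Mu et al., 2021). Theorem 3 assumes neither the chain rule nor data processing, and it needs no regularity in $p$.

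## 4 EXAMPLES

Two examples show that the orders in Section 3.2 cannot be raised. Appendix A.5 contains the proofs.

**Proposition 2 (Fifth Order Is Optimal).** *The loss $\mathcal L^\star=K+R\chi^2$ is analytic, is sign-aligned for every teacher, and satisfies the data processing inequality. Its expansion is*

$$\mathcal L^\star=K+2K^2+2(2K\nu_4-\nu_3^2)+O(|x|^7).$$

*For $V\ge4$ and any teacher, there is no function $\psi$ with $\mathcal L^\star=\psi(K)+o(|x|^6)$.*

The same example shows that additivity cannot be replaced by data processing in Theorem 3.

**Proposition 3 (Order $V$ Is Optimal).** *For every $V\ge3$, the uniform teacher has a $C^\infty$ sign-aligned loss whose Taylor polynomial of degree $V+1$ is not invariant under permutations of the tokens.*

For the uniform teacher, every function of the $\nu_n$ is permutation invariant. Theorem 1 therefore fails at $N=V+1$. Taking $V=3$ or $4$ shows that Corollary 1 needs $V\ge5$.

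## 5 CONCLUSION

Sign alignment constrains every smooth loss, whatever its form. It determines the loss up to a function of FKL through fifth order, and up to a seminvariant through order $V$. Uniqueness fails at sixth order, as products of power divergences show, and it is restored for analytic losses by additivity.

Theorem 1 is local, and its remainder is not claimed to be uniform in the teacher. We have run no training experiments. The gradient in Eq. (6) is unbounded as $q_k\to0$, so it lacks the tail damping of RKL, and its practical value remains untested.

## REFERENCES

R. Agarwal, N. Vieillard, Y. Zhou, P. Stanczyk, S. Ramos Garea, M. Geist, and O. Bachem. On-policy distillation of language models: Learning from self-generated mistakes. In *ICLR*, 2024.

Anonymous. Beyond mode-covering and mode-seeking: A closer look at KL divergence in on-policy distillation. Under review at ICLR 2027, 2026.

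O. A. Chalykh and A. P. Veselov. Commutative rings of partial differential operators and Lie algebras. *Communications in Mathematical Physics*, 126, 1990.

N. Cressie and T. R. C. Read. Multinomial goodness-of-fit tests. *Journal of the Royal Statistical Society B*, 46, 1984.

P. Etingof and E. Rains, with an appendix by M. Feigin. On Cohen-Macaulayness of algebras generated by generalized power sums. arXiv:1507.07485, 2015.

M. Feigin and D. Johnston. A class of Baker-Akhiezer arrangements. arXiv:1212.3597, 2012.

Y. Gu, L. Dong, F. Wei, and M. Huang. MiniLLM: Knowledge distillation of large language models. In *ICLR*, 2024.

D. Hilbert. *Theory of Algebraic Invariants*. Cambridge University Press, 1993.

T. Leinster. A short characterization of relative entropy. arXiv:1712.04903, 2017.

L. Mattner. What are cumulants? *Documenta Mathematica*, 4, 1999.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

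A. N. Sergeev and A. P. Veselov. Deformed quantum Calogero-Moser problems and Lie superalgebras. *Communications in Mathematical Physics*, 245, 2004.

H. Strauss, L. Fowl, and N. Razin. Which tokens, in what order, and how fast? A theoretical analysis of on-policy distillation objectives. arXiv:2611.23397, 2026.

N. Zucchet and S. W. Linderman. Divergence controls entropy in distillation. arXiv:2610.03529, 2026.

## A PROOFS OF STATEMENTS

### A.1 PROOF OF PROPOSITION 1 (QUASI-INVARIANTS ARE SEMINVARIANTS)

We work with homogeneous polynomials in $\mathbb R[x_1,\dots,x_V]$, and $(x_k,\ell^r)$ denotes an ideal in this ring. For distinct indices put $H_{jk}=H_j\cap H_k$ and $H_{jkl}=H_{jk}\cap H_l$.

Any $V-1$ of the $x_k$ form a coordinate system on $H$. Since $V\ge5$, the spaces $H_{jk}$ are $V-1$ distinct hyperplanes of $H_k$, and the spaces $H_{jkl}$ are $V-2$ distinct hyperplanes of $H_{jk}$. A polynomial that vanishes on distinct hyperplanes is divisible by the product of their defining forms. This has two consequences.

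**Gluing.** *If $u_1,\dots,u_V$ have a common degree and $u_j=u_k$ on every $H_{jk}$, then some $u$ of that degree equals $u_k$ on every $H_k$.* Indeed, suppose that $u$ works on $H_1,\dots,H_{k-1}$. On $H_k$, the difference $u_k-u$ vanishes on each $H_{jk}$ with $j<k$, so it equals $x_1\cdots x_{k-1}v$ for some $v$. Add this product to $u$ and continue.

**Vanishing.** *If $\deg v\le V-3$ and, for a fixed $k$, $v$ vanishes on every $H_{jkl}$, then $v=0$ on $H_k$.* Indeed, $v$ vanishes on $V-2$ hyperplanes of each $H_{jk}$, and hence on all of $H_{jk}$. It then vanishes on $V-1$ hyperplanes of $H_k$.

Call a polynomial *flat* if no variable has exponent exactly one in any of its monomials. Equivalently, $Q$ is flat if $x_k$ divides $\partial_kQ$ for every $k$.

**Step 1: Extend $P$ to a flat polynomial $Q$ such that $\ell$ divides $XQ$.**

Set $P_1(x)=P(x-\ell(x)\mathbf 1)$. Since $\ell(\mathbf 1)=1$, we have $XP_1=0$. The hypothesis then gives $\partial_kP_1=0$ on $H_k$, that is, $\partial_kP_1\in(x_k,\ell)$.

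Suppose that for some $r\ge1$ we have $P_r\equiv P_1 \pmod{\ell^2}$ of degree $d$, with

$$\partial_kP_r=p_k\ell^ru_k+x_ky_k\qquad\text{for all }k .$$

For $j\ne k$, restrict the identity $\partial_j\partial_kP_r=\partial_k\partial_jP_r$ to $\{x_j=x_k=0\}$. This gives

$$r\,p_jp_k\,\ell^{r-1}(u_k-u_j)+\ell^r(p_k\partial_ju_k-p_j\partial_ku_j)=0 .$$

The form $\ell$ is not identically zero on this subspace. Dividing by $\ell^{r-1}$ and setting $\ell=0$ shows that $u_j=u_k$ on $H_{jk}$. By gluing, there is $u$ with $u_k-u\in(x_k,\ell)$ for all $k$. Put

$$P_{r+1}=P_r-\frac{\ell^{r+1}u}{r+1}.$$

Then $P_{r+1}\equiv P_1\pmod{\ell^2}$ and $\partial_kP_{r+1}\in(x_k,\ell^{r+1})$, so the construction continues.

Let $Q=P_d$. Each $\partial_kQ$ has degree $d-1$ and lies in $(x_k,\ell^d)$, so $x_k$ divides it. Thus $Q$ is flat and equals $P$ on $H$. Since $Q\equiv P_1\pmod{\ell^2}$ and $XP_1=0$,

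$$XQ=\ell\,W \tag{7}$$

for some $W$ that is zero or has degree $d-2$.

**Step 2: Show that $W$ is flat.**

For $j\ne k$, flatness makes $\partial_j\partial_kQ$ divisible by $x_jx_k$. Hence $X\partial_j\partial_kQ$ vanishes on $\{x_j=x_k=0\}$. By Eq. (7),

$$p_j\partial_kW+p_k\partial_jW+\ell\,\partial_j\partial_kW=0\qquad\text{on }\{x_j=x_k=0\}. \tag{8}$$

Suppose that $W$ is not flat. Then there is a largest $r\ge0$ such that $\partial_kW\in(x_k,\ell^r)$ for all $k$. Write $\partial_kW=p_k\ell^rv_k+x_ky_k$. By maximality, some $v_k$ is not identically zero on $H_k$. Also $\deg v_k\le d-3\le V-3$.

Substitute into Eq. (8), divide by $p_jp_k\ell^r$, and set $\ell=0$. For every ordered pair $j\ne k$ we obtain

$$v_j=-(r+1)\,v_k\qquad\text{on }H_{jk}.$$

Applying this around a cycle of three indices gives $v_k=-(r+1)^3v_k$ on $H_{jkl}$, so $v_k=0$ there. By the vanishing property, every $v_k$ is zero on $H_k$. This is a contradiction.

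**Step 3: Derive relations among the coefficients.**

Let $\mathcal C$ be the vector space of flat polynomials $Q$ of degree $d$ that satisfy Eq. (7) with $W$ flat. We have $Xm_n=m_{n-1}$ and $m_1=\ell$. So for a seminvariant $\Phi$ of weight $d$,

$$X\,\Phi(m)=\ell\cdot\frac{\partial\Phi}{\partial t_2}(m).$$

Polynomials in $m_2,m_3,\dots$ are flat, and therefore $\Phi(m)\in\mathcal C$. It remains to show that every element of $\mathcal C$ has this form.

Take a nonzero $Q\in\mathcal C$. Let $s$ be the largest number of distinct variables in one of its monomials, so $1\le s\le d/2<V$. For a multi-index $\alpha$, write $Q_\alpha=\partial^\alpha Q(0)$ and $W_\alpha=\partial^\alpha W(0)$. Call $\alpha$ flat if none of its entries equals one, and let $\mathbf e_k$ be the $k$th unit multi-index. Eq. (7) reads

$$\sum_jQ_{\gamma+\mathbf e_j}=\sum_{j\in\operatorname{supp}\gamma}\gamma_j\,p_j\,W_{\gamma-\mathbf e_j}\qquad\text{for all }\gamma. \tag{9}$$

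First take $\gamma=\beta+\mathbf e_k$, with $\beta$ flat and $k\notin\operatorname{supp}\beta$. Every term with $j\ne k$ has exponent one at $k$ and vanishes. Thus

$$Q_{\beta+2\mathbf e_k}=p_kW_\beta . \tag{10}$$

Every $\beta$ of degree $d-2$ omits some index $k$. So Eq. (10) and the flatness of $W$ show that $W_\beta=0$ whenever $|\operatorname{supp}\beta|\ge s$.

Next take $\gamma$ flat with $|\operatorname{supp}\gamma|=s$. Each $\gamma-\mathbf e_j$ on the right of Eq. (9) still has support of size $s$, so that side vanishes. On the left, the terms with $j\notin\operatorname{supp}\gamma$ vanish by flatness. With the normalization

$$c(\alpha)=Q_\alpha\Big/\prod_{k\in\operatorname{supp}\alpha}p_k,$$

we obtain

$$\sum_{j\in\operatorname{supp}\gamma}c(\gamma+\mathbf e_j)=0 . \tag{11}$$

**Step 4: Prove that the top coefficients are symmetric.**

Let $\beta$ be flat with support of size $s-1$, and let $n\ge2$. We claim that $c(\beta+n\mathbf e_k)$ does not depend on $k\notin\operatorname{supp}\beta$. For $n=2$, this follows from Eq. (10). Eq. (11) with $\gamma=\beta+n\mathbf e_k$ gives

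$$c\big(\beta+(n+1)\mathbf e_k\big)=-\sum_{j\in\operatorname{supp}\beta}c(\beta+\mathbf e_j+n\mathbf e_k),$$

so the claim follows by induction on $n$, for all $\beta$ simultaneously.

Thus, on flat multi-indices with support of size $s$, the value of $c$ is unchanged when one exponent moves to an unused token. Since $s<V$, such moves connect any two placements of the same exponents: move each exponent to its destination in turn, first moving any other occupant to an unused token. Hence $c(\alpha)=c(n_1,\dots,n_s)$ is a symmetric function of the nonzero entries of $\alpha$.

**Step 5: Subtract a seminvariant.**

Define

$$\Phi=\frac1{s!}\sum_{\substack{n_1,\dots,n_s\ge2\\ n_1+\dots+n_s=d}}c(n_1,\dots,n_s)\,t_{n_1}\cdots t_{n_s}.$$

By Eq. (11),

$$\Omega\Phi=\frac1{s!}\sum_{\substack{n_1,\dots,n_s\ge2\\ n_1+\dots+n_s=d-1}}\Big[\sum_{i=1}^sc(n_1,\dots,n_i+1,\dots,n_s)\Big]t_{n_1}\cdots t_{n_s}=0 .$$

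Every monomial of $\Phi(m)$ involves at most $s$ variables. If $\alpha$ is flat with support of size $s$, the coefficient of $x^\alpha/\alpha!$ in $\Phi(m)$ is $c(\alpha)\prod_{k\in\operatorname{supp}\alpha}p_k=Q_\alpha$. So $Q-\Phi(m)$ belongs to $\mathcal C$, and all its monomials involve fewer than $s$ variables. Induction on $s$ completes the proof. □

### A.2 PROOF OF THEOREM 1 (CLASSIFICATION OF SIGN-ALIGNED LOSSES)

We need two lemmas.

**Lemma 3 (Independence of the Moments).** *The image of $(m_2,\dots,m_V):H\to\mathbb R^{V-1}$ has nonempty interior. In particular, these polynomials are algebraically independent on $H$.*

*Proof.* The Jacobian of $(m_1,\dots,m_V)$ on $\mathbb R^V$ has entries $p_kx_k^{n-1}/(n-1)!$. This is a rescaled Vandermonde matrix, so it is invertible at any point of $H$ with distinct coordinates. Apply the inverse function theorem and restrict to $m_1=0$. □

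**Lemma 4 (From Neutrality to Sign Alignment).** *Let $M$ be $C^\infty$ and neutral near $p$, with $M=O(|x|^3)$, and let $a>0$. Then $aK+M$ coincides near $p$ with a $C^\infty$ loss that is sign-aligned on $\Delta$.*

*Proof.* The function $\partial M/\partial z_k$ vanishes on $H_k$, and its derivative is $O(|x|)$. Compare $x\in H$ with its orthogonal projection onto $H_k$, which lies at distance $O(|x_k|)$. The mean value theorem gives, near $p$,

$$|\partial M/\partial z_k|\le C\,|x|\,|q_k-p_k| .$$

Choose a smooth $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. By Pinsker's inequality, $|x|=O(\sqrt\varepsilon)$ on $\{K\le2\varepsilon\}$. For small $\varepsilon$, the loss $\mathcal L=aK+\zeta(K/\varepsilon)M$ is therefore defined and smooth on $\Delta$. Using $\partial K/\partial z_k=q_k-p_k$, and $M/\varepsilon=O(\sqrt\varepsilon)$ on the support of the cutoff, we get

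$$\Big|\frac{\partial\mathcal L}{\partial z_k}-a(q_k-p_k)\Big|\le C'\sqrt\varepsilon\,|q_k-p_k|\qquad\text{on }\Delta .$$

Take $\varepsilon$ so small that $C'\sqrt\varepsilon<a$. □

**Step 1: Existence in part i).**

Start with the constant $\Phi=\mathcal L(p)$. Suppose that $1\le d\le N$ and that $M=\mathcal L-\Phi(\nu)$ is $o(|x|^{d-1})$ for a seminvariant $\Phi$ of weight less than $d$. By Lemma 2, $M$ is neutral.

Let $P$ be the Taylor term of $M$ of degree $d$. Since $M$ is $C^d$,

$$T_kM=T_kP+o(|x|^{d-1}),\qquad EM=O(|x|^d).$$

Eq. (1) gives $T_kM=EM$ on $H_k$. The polynomial $T_kP$ is homogeneous of degree $d-1$, so it vanishes on $H_k$. By Proposition 1, $P=\Phi_d(m)$ for a seminvariant $\Phi_d$ of weight $d$. By Eq. (3), $M-\Phi_d(\nu)=o(|x|^d)$. Replace $\Phi$ by $\Phi+\Phi_d$ and continue up to $d=N$.

**Step 2: Uniqueness in part i).**

Let $\Phi\ne0$ have weight at most $N$, and let $\Phi_d$ be its component of lowest weight. Then $\Phi(\nu)=\Phi_d(m)+O(|x|^{d+1})$, and $\Phi_d(m)\ne0$ on $H$ by Lemma 3. So $\Phi(\nu)$ is not $o(|x|^N)$.

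**Step 3: Part ii).**

Write $\Phi=c+at_2+\Psi$, where all terms of $\Psi$ have weight at least three. The function $\Psi(\nu)$ is $O(|x|^3)$, and it is neutral by Lemma 2. Apply Lemma 4 and add $c$. □

### A.3 PROOF OF THEOREM 2 (GLOBAL CRITERION FOR COMBINED DIVERGENCES)

Lemma 1 gives

$$\frac{\partial\mathcal L}{\partial z_k}=p_k\,\nabla F(D)\cdot h'(w_k)-q_k\,\nabla F(D)\cdot\langle h'\rangle . \tag{12}$$

If Eq. (4) holds, then $\langle h'\rangle=AD$ and the second term vanishes. This proves Eq. (5). By Eq. (2), $\mathcal L$ is neutral, and it is sign-aligned if $F$ has positive partial derivatives.

Conversely, assume that $\mathcal L$ is neutral. Put $\Gamma(w)=(e^w-1,h(w))\in\mathbb R^{n+1}$.

**Step 1: Restate neutrality.**

Call a representation $(0,t)=\sum_ja_j\Gamma(w_j)$, with $t\ne0$, *admissible* if it has at most $n+1$ terms, all $a_j>0$, and $\sum_ja_j<1$. Given one, create a token with teacher mass $a_j$ and student mass $a_je^{w_j}$ for each $j$. The two total masses are equal. Since $V\ge n+2$, at least one token remains, and we spread the remaining mass over the remaining tokens so that they are matched. This pair has $D=t$. Eq. (12) at a matched token gives

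$$\nabla F(t)\cdot\sum_ja_jh'(w_j)=0 . \tag{13}$$

**Step 2: Define $A$ and $b$.**

The components of $\Gamma$ are linearly independent, because the $h_i$ are independent and only $e^w-1$ has nonzero derivative at $0$. So the values of $\Gamma$ span $\mathbb R^{n+1}$. There are $w_0>0>w_1$ with $\Gamma(w_0)$ and $\Gamma(w_1)$ independent. Otherwise all values of $\Gamma$, which are nonzero for $w\ne0$, would lie on one line. Extend these two vectors to a basis $\Gamma(w_0),\dots,\Gamma(w_n)$.

There are unique $A$ and $b$ such that

$$\rho(w):=h'(w)-Ah(w)-b(e^w-1)$$

vanishes at $w_0,\dots,w_n$. Write $(0,t)=\sum_ja_j(t)\Gamma(w_j)$, and let $O$ be the set of $t$ for which all $a_j(t)>0$ and $\sum_ja_j(t)<1$. This set is open. It is nonempty because the numbers $e^{w_j}-1$ take both signs. It is closed under multiplication by scalars in $(0,1]$. By Step 1, $O\subset\mathcal R$ and

$$\nabla F(t)\cdot At=0\qquad\text{for }t\in O. \tag{14}$$

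**Step 3: Show that $\rho=0$.**

Fix $w\ne0$ and write $\Gamma(w)=\sum_jc_j\Gamma(w_j)$. Some $c_j$ is positive, since $h_1$ is positive away from $0$. For $t\in O$, let $s=\min_{c_j>0}a_j(t)/c_j>0$. Then

$$(0,t)=s\,\Gamma(w)+\sum_j\big(a_j(t)-sc_j\big)\Gamma(w_j).$$

All coefficients are nonnegative, at least one is zero, and their sum is $O(|t|)$. After the zero terms are deleted, the representation is admissible for all sufficiently small $t\in O$.

Eq. (13) now gives $\nabla F(t)\cdot(At+s\rho(w))=0$. With Eq. (14), this shows that $\nabla F(t)\cdot\rho(w)=0$ on a nonempty open set. Irredundancy forces $\rho(w)=0$. Also $\rho(0)=0$, so the first condition of Eq. (4) holds.

**Step 4: Extend Eq. (14) to all of $\mathcal R$.**

For $t\in\mathcal R$ we have $(0,t)=\sum_kp_k\Gamma(w_k)$ for some pair $p\ne q$. We apply Carathéodory's reduction. While more than $n+1$ weights are positive, choose a linear dependence among their vectors, with its sign chosen so that its coefficients have a nonpositive sum. Add increasing multiples of it to the weights until one weight becomes zero.

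This ends with at most $n+1$ terms of total weight at most one. For $0<\theta<1$, scaling by $\theta$ gives an admissible representation of $(0,\theta t)$. By Eq. (13) and Step 3, $\nabla F(\theta t)\cdot At=0$. Let $\theta\to1$. □

### A.4 PROOF OF THEOREM 3 (EXACT UNIQUENESS OF FORWARD KL)

**Step 1: Remove the quadratic term.**

If $p$ has at least five tokens, Theorem 1 gives $\mathcal L(p,q)=a_pK+O(|x|^3)$. Now let $p$ be arbitrary and let $p'$ have at least five tokens. Additivity gives

$$\mathcal L(p,q)=\mathcal L(p\otimes p',q\otimes p'),\qquad \mathcal L(p',q')=\mathcal L(p\otimes p',p\otimes q'), \tag{15}$$

and the same identities hold for $K$. So the expansion also holds at $p$, and $a_p=a_{p\otimes p'}=a_{p'}$. Call the common value $a$. The difference $M=\mathcal L-aK$ is additive, analytic and neutral.

**Step 2: Isolate the leading term.**

Suppose that $M\not\equiv0$. By analyticity, some $M(p,\cdot)$ vanishes to finite order at $p$. Let $d\ge3$ be the least such order over all teachers, and let $p$ attain it. By Eq. (15), $p\otimes p'$ also attains it, so we may assume that $V\ge\max(5,d)$.

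Apply Theorem 1 to the teacher $p\otimes p$ with $N=d$. By the minimality of $d$ and Lemma 3, the resulting seminvariant $\Phi$ has pure weight $d$. The relative errors of $q\otimes q'$ are $x_j+x_k'+x_jx_k'$. Put $(x\oplus x')_{jk}=x_j+x_k'$. The term of degree $d$ in $M(p\otimes p,q\otimes q')$ is then $\Phi(m(x\oplus x'))$, where the moments are taken under $p\otimes p$.

Setting $x'=0$ shows that the term of degree $d$ in $M(p,q)$ is $\Phi(m(x))$, so $\Phi\neq0$. Additivity gives

$$\Phi\big(m(x\oplus x')\big)=\Phi\big(m(x)\big)+\Phi\big(m(x')\big). \tag{16}$$

**Step 3: Pass to cumulants.**

We use the classical argument that additive polynomials in moments are linear in cumulants (see Mattner, 1999, for a general theory). Define polynomials $\kappa_n$ by

$$\sum_{n\ge2}\kappa_n\tau^n=\log\Big(1+\sum_{n\ge2}t_n\tau^n\Big).$$

Then $\kappa_n$ has weight $n$ and equals $t_n$ plus products of two or more lower variables. So $\Phi=\Psi(\kappa_2,\dots,\kappa_d)$ for a polynomial $\Psi$.

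Moment generating functions multiply under $\oplus$, so each $\kappa_n(m)$ is additive. By Eq. (16) and Lemma 3, $\Psi(y+y')=\Psi(y)+\Psi(y')$ on an open set, and hence identically. Thus $\Psi$ is linear. Since $\Phi$ has weight $d$, we get $\Phi=c\,\kappa_d$ with $c\ne0$.

As $d\ge3$, the linear part of $\Omega\Phi$ is $c\,t_{d-1}\ne0$. This contradicts $\Omega\Phi=0$, so $M\equiv0$. □

### A.5 PROOFS OF PROPOSITIONS 2 AND 3 (OPTIMALITY OF THE ORDERS)

*Proof of Proposition 2.* Analyticity is clear. Sign alignment follows from Eq. (6) and $\nabla_zK=q-p$. The divergences $K$, $R$ and $\chi^2$ are nonnegative and satisfy data processing, so $K+R\chi^2$ does too.

The profiles of $R$ and $\chi^2$ are

$$we^w-e^w+1=\varphi_2+\varphi_3+\varphi_4+O(w^5),\qquad e^w+e^{-w}-2=2(\varphi_2-\varphi_3+\varphi_4)+O(w^5).$$

Averaging and multiplying gives $R\chi^2=2K^2+2(2K\nu_4-\nu_3^2)+O(|x|^7)$.

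Let $V\ge4$ and $J=2m_2m_4-m_3^2$. By Lemma 3, $J$ is not a multiple of $m_2^3$. So there are $y,y'\in H$ with $m_2(y)=m_2(y')=1$ and $J(y)\ne J(y')$. For small $\varepsilon$, the two rays contain points $\varepsilon(1+o(1))y$ and $\varepsilon(1+o(1))y'$ at which $K=\varepsilon^2$. The values of $\mathcal L^\star$ at these points differ by $2(J(y)-J(y'))\varepsilon^6+o(\varepsilon^6)$. Any function of $K$ takes the same value at both. □

*Proof of Proposition 3.* Let $p_k=1/V$, and let $e_n$ be the $n$th elementary symmetric polynomial in $x$. For $t>-1$ define

$$\psi_V(t)=t,\qquad \psi_n(t)=\frac{n}{(1+t)^n}\int_0^t(1+s)^{n-1}\psi_{n+1}(s)\,ds\qquad(2\le n<V).$$

Each $\psi_n$ vanishes to order exactly $V+1-n$ at $0$. For $n<V$,

$$(1+t)\psi_n'+n\psi_n=n\psi_{n+1}. \tag{17}$$

Set $M=\sum_{n=2}^Ve_n\,\psi_n(x_1)$, so that $M=O(|x|^{V+1})$. Every summand is divisible by $x_1^2$, so $M$ and its gradient vanish on $H_1$.

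Let $k\ne1$. On $H_k$ we have $\partial_ke_n=e_{n-1}$, and everywhere $Xe_n=(V-n+1)e_{n-1}$. Hence, on $H_k$,

$$(T_k-E)e_n=(n-1)e_{n-1}-ne_n,\qquad (T_k-E)x_1=-(1+x_1).$$

Also $e_1=e_V=0$ on $H_k$. By Eq. (17),

$$(T_k-E)M=\sum_{n=2}^{V-1}e_n\big[n\psi_{n+1}(x_1)-n\psi_n(x_1)-(1+x_1)\psi_n'(x_1)\big]=0\qquad\text{on }H_k .$$

By Eq. (1), $M$ is neutral. Lemma 4 gives a smooth sign-aligned loss that equals $K+M$ near $p$.

At $x=(t,-t,0,\dots,0)$ we have $M=-t^2\psi_2(t)$, which has order exactly $V+1$. Exchanging tokens $1$ and $3$ leaves $K$ unchanged and makes $M$ zero. So the Taylor polynomial of degree $V+1$ is not permutation invariant. □
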